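# Global Convergence of Optimized Schwarz Methods in Time for Dissipative Nonconvex Problems and Cheap Navier–Stokes Control

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Time-domain decomposition splits a large optimal control problem into short ones that can be solved simultaneously. Its convergence theory rests largely on convexity, whereas the applications that motivate it, such as flow control, are usually nonconvex. In this paper, we consider the three-dimensional incompressible Navier–Stokes equations

$$\partial_t y+\nu Ay+S(y)y=Bu+f,\quad t\in(0,T),\qquad y(0)=y_0, \tag{1}$$

and we seek the global minimum of the tracking functional

$$F(y,u)=\frac12\int_0^T\|u\|^2\,dt+\frac\alpha2\int_0^T\|Cy-\hat y\|^2\,dt. \tag{2}$$

Here $\nu,\alpha>0$, the operators $B$ and $C$ are bounded, $f$ and $\hat y$ are square integrable, and $\|\cdot\|$ is the $L^2$ norm. For $v,w,z$ in a space $V$ of divergence-free fields, we set
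$$(Av,z)=(\nabla v,\nabla z),\qquad (S(v)w,z)=\int_\Omega(v\cdot\nabla w)\cdot z,$$
so that $S(v)$ is skew-symmetric. The state space $X$ is the closure of $V$ in $L^2$. We treat two settings, each of which includes semi-discretizations:

- **(P)** $\Omega=(\mathbb R/2\pi\mathbb Z)^3$, and $V$ consists of all divergence-free $H^1$ fields, or of those with wave numbers at most $n$.
- **(W)** $\Omega\subset\mathbb R^3$ is a bounded domain with no-slip walls. The space $V$ is the $H_0^1$ closure of the divergence-free test fields, or any finite-dimensional subspace of it.

We minimize over all *trajectories*, i.e., pairs of an $L^2$ control and a Leray–Hopf solution. Thus, $y\in L^2(V)$ is weakly continuous in $X$ and satisfies the energy inequality starting from the initial time and from almost every later time. The optimality system consists of (1), the relation $u=B^\top\lambda$ and the adjoint problem

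$$\partial_t\lambda-\nu A\lambda+S(y)\lambda-K(y,\lambda)=\alpha C^\top(Cy-\hat y),\qquad\lambda(T)=0, \tag{3}$$

where $(K(v,w),z)=(S(z)v,w)$. We call a solution *regular* if $y$ and $\lambda$ lie in $L^\infty(V)$ and have time derivatives in $L^2(V')$.

For linear constraints, Robin conditions in time were used by Lagnese and Leugering [13] and optimized by Gander and Kwok [7]. Kwok [12] adapted the energy argument of Lions [15] to non-symmetric operators. For two sub-intervals, he obtained the two-step contraction factor $3-2\sqrt2$, whatever the skew-symmetric part. Other transmission conditions are studied in [9], and Lu and Vanzan [16] proved weak scalability for linear problems with real positive spectrum.

For nonlinear constraints, the available guarantees are of a different kind. ParaOpt [8] is an inexact Newton method, and the overlapping Schwarz method of [18] converges locally. Semilinear hyperbolic systems are treated in [11] under restrictions on the nonlinearity. Line searches [17, 3] and proximal terms [14] yield convergence from distant initial guesses, but only to stationarity, and for finite-dimensional problems. Global optimality is obtained in [19] for a sequential method and problems without control cost. We know of no time-parallel method that was proved to reach the global optimum of a Navier–Stokes control problem from an arbitrary initial guess.

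We show that the method of [12], with suitable parameters, does so in the following situations. The convergence is geometric, at a rate independent of the number of sub-intervals.

- Theorem 1 covers any control problem that satisfies a quadratic dissipation inequality and a stabilizability condition. It needs neither convexity, nor differentiability, nor unique solvability of the state equation.
- Theorem 2 covers (1)–(2) whenever the optimality system has a regular solution satisfying three explicit inequalities. For $B=C=I$, it suffices that $\nabla y$ be bounded and $2\|\nabla\lambda\|_\infty<\alpha$.
- Theorem 3 verifies these inequalities for smooth data of any size and distributed control and observation, provided $\alpha$ is large and the sub-intervals have length at least $\alpha^{-1/2}$. The rate is an absolute constant. The threshold for $\alpha$ depends on norms of the data, but not on $T$ or on the discretization. In setting (P), it does not depend on the viscosity either.

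These three results require that the subproblems be minimized globally, up to a tolerance. Theorem 4 removes this requirement for large $\alpha$ and smooth initial guesses, since the subproblems are then solved by a contractive iteration on linear problems. It also shows that the factor $3-2\sqrt2$ reappears as $\alpha$ and the rescaled sub-interval length grow.

## 2 Optimized Schwarz Methods in Time for Nonconvex Control

Let $0=t_0<\dots<t_N=T$ and $I_j=[t_{j-1},t_j]$, and let $h_T$ be the length of the shortest sub-interval. We write $F_j$ for the cost on $I_j$. Trajectories on $I_1$ start from $y_0$, and the others may start anywhere in $X$. Given $q>0$, $p\in\mathbb R$ and initial traces $g_j^0,h_j^0\in X$ for $1\le j<N$, we repeat the following steps for $k=1,2,\dots$

1. In parallel for all $j$, find a trajectory $w_j^k$ on $I_j$, with state $y_j^k$, that minimizes
$$F_j(w)+\frac1{2q}\|y(t_{j-1})-g_{j-1}^{k-1}\|^2+\frac p2\|y(t_j)\|^2-(h_j^{k-1},y(t_j)) \tag{4}$$
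up to an error $\varepsilon_k\ge0$. The terms at $t_0$ and $t_N$ are omitted.

2. Define the interface values of $\lambda_j^k$ by
$$y_j^k(t_{j-1})-q\lambda_j^k(t_{j-1})=g_{j-1}^{k-1},\qquad\lambda_j^k(t_j)+py_j^k(t_j)=h_j^{k-1}, \tag{5}$$
and pass to the neighbours
$$g_j^k=y_j^k(t_j)-q\lambda_j^k(t_j),\qquad h_{j-1}^k=\lambda_j^k(t_{j-1})+py_j^k(t_{j-1}). \tag{6}$$

The Robin conditions (5) are the natural boundary conditions of (4), so for linear problems this is the method of [12]. The formulation above remains meaningful when a weak solution has no adjoint state, and the tolerance spares us from assuming that the infimum is attained. For $p=0$, it is a Jacobi-type relative of Tseng's alternating minimization algorithm for convex programs [22].

### 2.1 Energy Estimates

The usual energy identity is obtained by subtracting two optimality systems, which here produces a cubic term without a sign. We instead compare the value of (4) at $w_j^k$ with its value at one well-chosen competitor. In this subsection, a trajectory on $I_j$ is merely an element of a set, equipped with a real cost and two endpoints in a real Hilbert space $X$.

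Fix trajectories $w_j^*$ whose endpoints match, with values $y_j^*$ at $t_j$, and vectors $\lambda_j^*\in X$ with $\lambda_N^*=0$. For a trajectory $w$ on $I_j$, let

$$a=y(t_{j-1})-y_{j-1}^*,\qquad b=y(t_j)-y_j^*,$$
$$R_j(w)=F_j(w)-F_j(w_j^*)+(\lambda_{j-1}^*,a)-(\lambda_j^*,b).$$

This is the rotated cost of economic predictive control [5]. The exact traces are $g_j^*=y_j^*-q\lambda_j^*$ and $h_j^*=\lambda_j^*+py_j^*$. With $\tau=p+1/q$, we measure the errors by

$$\xi_j^k=\frac{g_j^k-g_j^*}{q\tau},\qquad\zeta_j^k=\frac{h_j^k-h_j^*}{\tau},\qquad\xi_0^k=\zeta_N^k=0 .$$

Dropping indices and expanding the squares, we find that the value of (4) at $w$, minus its value at $w_j^*$, equals

$$R_j(w)+\frac1{2q}\|a\|^2+\frac p2\|b\|^2-\tau(\xi,a)-\tau(\zeta,b), \tag{7}$$

where $\xi=\xi_{j-1}^{k-1}$ and $\zeta=\zeta_j^{k-1}$. The term $\frac p2\|b\|^2$ is absent for $j=N$.

**Theorem 1.** *Suppose there are constants $0\le\sigma<\mu$, $L\ge0$ and $0\le\gamma<1$ such that*

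(i) *$2R_j(w)\ge\mu\|b\|^2-\sigma\|a\|^2$ for all $j$ and all trajectories $w$ on $I_j$;*

(ii) *for $j\ge2$, every $a\in X$ is the initial deviation of a trajectory with $2R_j(w)\le L\|a\|^2$ and $\|b\|\le\gamma\|a\|$;*

(iii) *the parameters satisfy $\sigma\le-p<1/q<\mu$.*

*Define*
$$\kappa=\frac{1-\gamma}2\min\Big\{\frac{\mu-1/q}{\tau},\frac{\tau}{L+1/q}\Big\},\qquad\rho^2=1-\frac{(1-\gamma)\kappa}2,$$
*and $E_j^k=(1-\kappa)\|\xi_{j-1}^k\|^2+\|\zeta_j^k\|^2$. If $\varepsilon_k\le\varepsilon\rho^{2k}$, then for any initial guess and any $N$,*

$$E_j^k\le(k+1)^2\rho^{2k}\big(\max_iE_i^0+2\varepsilon/\tau\big). \tag{8}$$

*Moreover, $w_j^k$ satisfies $\|a\|^2+\|b\|^2+R_j(w_j^k)\le c(E_j^{k-1}+\varepsilon_k)$, where $c$ depends only on $p$ and $q$.*

Assumption (i) is a dissipation inequality in the sense of Willems [23]. Summing it over $j$ shows that $(w_j^*)$ is globally optimal among matching trajectories.

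*Proof.* We have $0<\tau\le1/q$, and hence $0<\kappa\le\frac12$. Let

$$\Theta=\frac{2R_j+p\|b\|^2-p\|a\|^2}{\tau},\qquad\Psi=\Theta+\|a-\xi\|^2-2(\zeta,b),$$

omitting $p\|b\|^2$ if $j=N$. Then (7) equals $\frac\tau2(\Psi-\|\xi\|^2)$, so $w_j^k$ minimizes $\Psi$ up to $2\varepsilon_k/\tau$. By (i) and (iii),

$$\Theta-\|b\|^2\ge\frac{\mu-1/q}{\tau}\|b\|^2 . \tag{9}$$

In particular, $\Psi$ is bounded below.

As a competitor, take the trajectory of (ii) with $a=\kappa\xi$. For $j=1$, where $\xi=0$, take $w_1^*$. Since $p\le0$, the competitor has $\Theta\le\kappa^2(L-p)\|\xi\|^2/\tau$ and $2|(\zeta,b)|\le\gamma\kappa(\|\xi\|^2+\|\zeta\|^2)$. Therefore

$$\begin{aligned}\Psi(w_j^k)-\frac{2\varepsilon_k}\tau&\le\Big(1-2\kappa+\gamma\kappa+\kappa^2\frac{L+1/q}\tau\Big)\|\xi\|^2+\gamma\kappa\|\zeta\|^2\\&\le\Big(1-\kappa-\frac{(1-\gamma)\kappa}2\Big)\|\xi\|^2+\gamma\kappa\|\zeta\|^2.\end{aligned}$$

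From now on, $a$ and $b$ refer to $w_j^k$. By (5)–(6), the outgoing errors $\xi_j^k$ and $\zeta_{j-1}^k$ are
$$\xi^+=b-\zeta,\qquad\zeta^+=a-\xi .$$
We use the same formulas at $t_0$ and $t_N$, where the result is discarded. Expanding and using (9), we get

$$\begin{aligned}(1-\kappa)\|\xi^+\|^2+\|\zeta^+\|^2&=\Psi+(1-\kappa)\|\zeta\|^2+2\kappa(b,\zeta)-\big(\Theta-(1-\kappa)\|b\|^2\big)\\&\le\Psi+\Big(1-\kappa+\frac{\kappa^2\tau}{\mu-1/q}\Big)\|\zeta\|^2.\end{aligned}$$

The last fraction is at most $(1-\gamma)\kappa/2$. Inserting the bound for $\Psi$ gives the local estimate

$$(1-\kappa)\|\xi^+\|^2+\|\zeta^+\|^2\le\rho^2E_j^{k-1}+d_k,\qquad d_k=2\varepsilon_k/\tau. \tag{10}$$

The traces entering a set of sub-intervals are among those leaving their neighbours. Starting from a single index and passing $i$ times to the neighbours produces at most $i+1$ indices. Summing (10) over these sets yields

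$$E_j^k\le(k+1)\rho^{2k}\max_iE_i^0+\sum_{i=1}^k(i+1)\rho^{2i-2}d_{k+1-i}, \tag{11}$$

which implies (8). The last assertion follows from (10), since $a=\xi+\zeta^+$, $b=\zeta+\xi^+$ and $\Theta\le\Psi+2(\zeta,b)$. □

*Remark.* Assumption (iii) excludes the choice $p=q=\sqrt2-1$, which is optimal in [12] for $\alpha=1$. Under (i) and (ii) alone, that choice can indeed fail. Take $N=2$ and $X=\mathbb R$. On $I_1$, allow two trajectories, ending at $b\in\{0,1\}$ with cost $b^2/2$. On $I_2$, let each $a$ lead to $0$ at cost $a^2/2$, except that $a=1$ costs nothing. Then (i) and (ii) hold around zero with $\mu=L=1$ and $\sigma=\gamma=0$. Yet for all $p>0$ and $0<q<4/5$, the traces $g=1-q/2$ and $h=p+1/2$ form a fixed point of (4)–(6), whose state at the interface is the non-optimal value $1$.

### 2.2 Choice of Parameters for the Navier–Stokes Equations

Let $(y^*,\lambda^*)$ be a regular solution of the optimality system and $u^*=B^\top\lambda^*$. The symmetric part of the linearized state operator is given by
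$$D(e)=\nu\|\nabla e\|^2+(S(e)y^*,e).$$
For some $\beta\ge0$, set $\|e\|_\beta^2=\|e\|^2+\beta\|\nabla e\|^2$. Following [12], we use two auxiliary parameters $r,s>0$. We require that, for some $\omega>0$ and $0\le\delta<1$, for almost all $t$ and all $e\in V$,

$$\alpha r\|Ce\|^2-r^{-1}\|B^\top e\|^2+2D(e)\ge2\omega\|e\|_\beta^2, \tag{12a}$$
$$s\|B^\top e\|^2-\alpha s^{-1}\|Ce\|^2+2D(e)\ge2\omega\|e\|_\beta^2, \tag{12b}$$
$$|(S(e)\lambda^*,e)|\le(\delta\omega/r)\|e\|_\beta^2. \tag{12c}$$

The first two conditions express detectability and stabilizability. The third certifies global optimality through a bound on the adjoint state, an idea found in [1] for elliptic control and in [4] for the Euler equations.

**Theorem 2.** *Assume (12). Then $(y^*,u^*)$ is the unique global minimizer of (2), and Assumptions (i) and (ii) hold with*

$$\mu=\frac1r,\qquad\sigma=\frac{\delta+(1-\delta)e^{-2\omega h_T}}r,\qquad L=\max\Big\{s,\frac\delta r\Big\},\qquad\gamma=e^{-\omega h_T}.$$

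*For $p,q,\rho$ and $\varepsilon_k$ as in Theorem 1, and for any initial traces in $X$,*

$$\sup_{I_j}\|y_j^k-y^*\|^2+\int_{I_j}\|u_j^k-u^*\|^2\le c\,k^2\rho^{2k}\big(\max_iE_i^0+\varepsilon\big), \tag{13}$$

*where $c$ depends only on $p,q,r$ and $\delta$.*

*Proof.* Let $(y,u)$ be a trajectory on $I=[t',t'']$, and set
$$e=y-y^*,\qquad v=u-u^*,\qquad Q=\|v\|^2+\alpha\|Ce\|^2.$$
Since $y\in L^2(V)$ and $\partial_ty\in L^{4/3}(V')$, mollification in time justifies the product rule for $(y,y^*)$ and $(y,\lambda^*)$. From (1) and (3), we obtain

$$\frac d{dt}(\lambda^*,e)=(u^*,v)+\alpha(Cy^*-\hat y,Ce)+(S(e)\lambda^*,e).$$

The rotated cost on $I$ is therefore

$$2R=\int_IQ-2\int_I(S(e)\lambda^*,e). \tag{14}$$

Next, combine the energy inequality for $y$, the energy equality for $y^*$ and the product rule for $(y,y^*)$, as in the proof of weak–strong uniqueness [20]. For $\tilde t=t'$ and almost every $\tilde t\in I$, and for all $t\ge\tilde t$, this gives

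$$\|e(t)\|^2\le\|e(\tilde t)\|^2+\int_{\tilde t}^t\psi,\qquad\psi=2(v,B^\top e)-2D(e). \tag{15}$$

Let $\varphi\ge0$ be smooth and non-decreasing. Take $t=t''$ in (15), multiply by $\varphi'(\tilde t)$, integrate over $\tilde t$, and add $\varphi(t')$ times the inequality for $\tilde t=t'$. The result is

$$\varphi(t'')\|b\|^2-\varphi(t')\|a\|^2\le\int_I\big(\varphi'\|e\|^2+\varphi\psi\big). \tag{16}$$

Young's inequality and (12a) show that $\psi\le rQ-2\omega\|e\|_\beta^2$. We choose $\varphi=\delta+(1-\delta)e^{-2\omega(t''-t)}$, so that $\varphi\le1$ and $\varphi'=2\omega(\varphi-\delta)$. By (16), (12c) and (14),

$$\|b\|^2-\varphi(t')\|a\|^2\le r\int_IQ-2\delta\omega\int_I\|e\|_\beta^2\le2rR,$$

which is (i). Inequality (15) also bounds both $\sup_I\|e\|^2$ and $2\omega\int_I\|e\|_\beta^2$ by $\|a\|^2+r\int_IQ$. Hence

$$2R\ge(1-\delta)\int_IQ-\frac\delta r\|a\|^2,\qquad\sup_I\|e\|^2\le\|a\|^2+r\int_IQ. \tag{17}$$

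For $I=[0,T]$ and $a=0$, we have $R=F(y,u)-F(y^*,u^*)$, so (17) proves optimality and uniqueness.

For (ii), we use the feedback $v=-sB^\top e$, familiar from data assimilation [2]. It adds a bounded linear term to (1), so the standard Galerkin construction [21, Ch. III] provides a Leray–Hopf solution for every initial state in $X$. By (12b), this solution has $\psi\le-Q/s-2\omega\|e\|_\beta^2$. Taking $\varphi=1$ in (16), and using (14) and (12c), gives $2R\le L\|a\|^2$. Taking $\varphi=e^{2\omega t}$ gives $\|b\|\le\gamma\|a\|$.

Finally, (13) follows from Theorem 1 and (17). □

*Remark.* Let $B=C=I$, and suppose that $|\nabla y^*|\le M_1$ and $|\nabla\lambda^*|\le M_2<\alpha/2$ almost everywhere. Take $\beta=0$, define $r>0$ by $\alpha r-1/r=2(M_1+\omega)$, and set $s=\alpha r$. Then (12) holds with $\delta=M_2r/\omega$, which tends to $2M_2/\alpha<1$ as $\omega\to\infty$. The rate thus depends only on $\alpha,M_1,M_2$ and $h_T$. Here $\alpha$ need not be large. For instance, if $\hat y$ is a smooth solution of (1) with $u=0$, then $\lambda^*=0$ and every $\alpha>0$ is allowed.

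## 3 Convergence for Cheap Control

We now derive (12) from assumptions on the data alone. In setting (W), we take $B=C=I$. In setting (P), we allow $B$ and $C$ to be orthogonal projections onto sets of Fourier modes, each containing all wave vectors $\mathbf k$ with $\nu|\mathbf k|^2<\sqrt\alpha$. This includes $B=C=I$, as well as control and observation of finite rank. Let $y_0$ and $\hat y$ take values in $V$, and $f$ in $X$. With suprema taken over time, we measure the data by

$$\eta=\begin{cases}\alpha^{-1/2}\big(\|y_0\|_{H^3}+\sup\|\hat y\|_{H^3}\big)+\alpha^{-1}\sup\|f\|_{H^3}&\text{in (P)},\\[2pt]\nu^{-3/4}\alpha^{-1/8}\big(\|\nabla y_0\|+\sup\|\nabla\hat y\|\big)+\nu^{-5/4}\alpha^{-3/8}\sup\|f\|&\text{in (W)}.\end{cases}$$

For fixed data with finite norms, $\eta\to0$ as $\alpha\to\infty$.

Multiply $t$ and $q$ by $\sqrt\alpha$, divide $y,\hat y,\nu,p$ by $\sqrt\alpha$, and divide $u,f,\lambda$ by $\alpha$. This turns $\alpha$ into $1$ and leaves $\eta$ and the Reynolds number unchanged. We use these units in all estimates below, and $c$ denotes absolute constants.

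**Theorem 3.** *There is an absolute constant $\eta_0>0$ with the following property. Let $B$ and $C$ be as above, $\eta\le\eta_0$ and $h_T\ge\alpha^{-1/2}$, and choose*

$$p=-\sqrt\alpha/6,\qquad q=3/\sqrt\alpha. \tag{18}$$

*Then for any $N$ and any initial traces in $X$, the method (4)–(6) converges to the unique global minimizer of (1)–(2), provided $\varepsilon_k\le\varepsilon\rho^{2k}$. The estimate (13) holds with $\rho^2=223/224$ and an absolute constant $c$.*

We have made no attempt to optimize $\rho$. To prove the theorem, we construct regular solutions on an interval $I=[t',t'']$ of length at least $1$, under the boundary conditions

$$y(t')-q'\lambda(t')=g,\qquad\lambda(t'')+p'y(t'')=h, \tag{19}$$

where $q'\in[0,3]$ and $p'\in[-\frac16,1]$. We write $x=(y,\lambda)$ and begin with the linear system

$$\partial_ty+\nu Ay+S(w)y=B\lambda+f_1,\qquad\partial_t\lambda-\nu A\lambda+S(w)\lambda=Cy+f_2, \tag{20}$$

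whose solutions are sought in $L^2(V)$ with derivatives in $L^2(V')$.

In setting (P), we use the following product estimates for multi-indices $|m|\le3$, as in [10]:

$$\begin{aligned}\|\partial^m(S(w)v)-S(w)\partial^mv\|+\|\partial^mK(w,v)\|&\le c\|w\|_{H^3}\|v\|_{H^3},\\ \|S(w)v\|+\|K(w,v)\|+\|K(v,w)\|&\le c\|w\|\,\|v\|_{H^3}.\end{aligned} \tag{21}$$

They follow from Leibniz's rule and the embeddings $H^2\subset L^\infty$ and $H^1\subset L^4$. No fourth derivative of $w$ is needed, because $K(w,v)=-K(v,w)$.

In setting (W), interpolation between $X\subset L^2$ and $V\subset L^6$ gives $\|z\|_{L^3}\le c\|A^{1/4}z\|$. Hölder's inequality then yields, as in [6],

$$\|A^{-1/4}S(w)v\|+\|A^{-1/4}K(w,v)\|\le c\|\nabla w\|\,\|\nabla v\|. \tag{22}$$

**Lemma 1.** *In setting (P), let $w\in L^\infty(I;H^3\cap X)$. Then (19)–(20) has a unique solution, and*

$$\sup\|x\|\le c\big(\|g\|+\|h\|+\sup\|(f_1,f_2)\|\big).$$

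*If $\sup\|w\|_{H^3}$ is below an absolute constant, the same estimate holds with $H^3$ norms.*

*In setting (W), let $w=0$ and $\vartheta\in\{0,\frac12,\frac34\}$. Then there is a unique solution, and*

$$\sup\|\nabla x\|\le c\big(\|\nabla g\|+\|\nabla h\|+\nu^{-\vartheta}\sup\|A^{1/2-\vartheta}(f_1,f_2)\|\big).$$

*Proof.* In setting (P), let $M=\|g\|+\|h\|+\sup\|(f_1,f_2)\|$, and consider
$$\Phi=2(y,\lambda)+\tfrac12\|\lambda\|^2-\tfrac12\|y\|^2 .$$
The terms containing $S(w)$ cancel in $\Phi'$, which leaves

$$\Phi'\ge2\|B\lambda\|^2+2\|Cy\|^2+\nu\|\nabla x\|^2+(Cy,\lambda)-(B\lambda,y)-\sqrt5M\|x\|.$$

By our assumption on the modes, $\|B\lambda\|^2+\nu\|\nabla\lambda\|^2\ge\|\lambda\|^2$, and likewise for $C$ and $y$. Young's inequality thus gives

$$\Phi'\ge\tfrac34\|x\|^2-\sqrt5M\|x\|\ge\tfrac12\|x\|^2-5M^2\ge\tfrac14|\Phi|-5M^2. \tag{23}$$

From (19), we have

$$\begin{aligned}\Phi(t')&=\big(\tfrac12+2q'-\tfrac12q'^2\big)\|\lambda(t')\|^2+(2-q')(g,\lambda(t'))-\tfrac12\|g\|^2,\\ \Phi(t'')&=-\big(\tfrac12+2p'-\tfrac12p'^2\big)\|y(t'')\|^2+(2-p')(h,y(t''))+\tfrac12\|h\|^2.\end{aligned}$$

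Both coefficients in large parentheses are at least $11/72$, so $\Phi(t')\ge-cM^2$ and $\Phi(t'')\le cM^2$. By (23), $\Phi$ increases wherever $|\Phi|>20M^2$. It follows that $|\Phi|\le cM^2$ throughout $I$.

The two boundary formulas now give $\|x\|\le cM$ at $t'$ and $t''$, and (23) gives $\int\|x\|^2\le cM^2$ on every interval of length at most $1$. Moreover,
$$(\|y\|^2)'\le c(\|x\|^2+M^2),\qquad(\|\lambda\|^2)'\ge-c(\|x\|^2+M^2).$$
We integrate the first inequality forward and the second backward over at most one time unit, starting from a point where $\|x\|\le cM$. This proves the $L^2$ estimate, and hence uniqueness.

For a Fourier truncation of (20), uniqueness implies existence. Each $\partial^mx$ solves the same truncated system with commutators added to the forcing. By (21), these are absorbed when $w$ is small in $H^3$. The bounds are uniform in the truncation, and the energy identity bounds the solutions and the relevant derivatives in $L^2(V)$, so we may pass to the limit.

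In setting (W), let $\Sigma=(I+\nu^2A^2)^{1/2}$ and $P=\Sigma-\nu A$, so that $0<P\le I\le\Sigma$. The variables $z_1=y-P\lambda$ and $z_2=\lambda+Py$ satisfy

$$\partial_tz_1+\Sigma z_1=f_1-Pf_2,\qquad\partial_tz_2-\Sigma z_2=f_2+Pf_1.$$

We solve forward for $z_1$ and backward for $z_2$. Since $\|(\nu A)^\vartheta e^{-t\Sigma}\|\le ct^{-\vartheta}e^{-t/2}$, the Duhamel integrals obey the required bound. The conditions (19) become a system for $z_1(t')$ and $z_2(t'')$ with the matrix

$$\begin{pmatrix}I+q'P&(P-q')e^{-|I|\Sigma}\\(p'-P)e^{-|I|\Sigma}&I+p'P\end{pmatrix}.$$

Its entries are bounded functions of $A$, and its determinant is at least $\frac56-\frac72e^{-2}>\frac13$. The inverse is therefore bounded by an absolute constant and commutes with $A$. □

To treat both settings together, we define a strong norm and an error norm:

$$\|v\|_*=\|v\|_{H^3},\quad\|v\|_\circ=\|v\|\quad\text{in (P)};\qquad\|v\|_*=\|v\|_\circ=\nu^{-3/4}\|\nabla v\|\quad\text{in (W)}.$$

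**Lemma 2.** *If $M=\eta+\|g\|_*+\|h\|_*$ is below an absolute constant, then the differential equations in (1) and (3), with $u=B\lambda$ and the boundary conditions (19), have a regular solution with $\sup\|x\|_*\le cM$. It is the limit of an iteration on problems of the form (19)–(20), which contracts by the factor $cM$.*

*Proof.* Given $\bar x=(\bar y,\bar\lambda)$, we define $x$ by (19)–(20) with

$$\begin{aligned}&w=\bar y,&&f_1=f,&&f_2=K(\bar y,\bar\lambda)-C\hat y&&\text{in (P)},\\&w=0,&&f_1=f-S(\bar y)\bar y,&&f_2=K(\bar y,\bar\lambda)-S(\bar y)\bar\lambda-\hat y&&\text{in (W)}.\end{aligned}$$

In (W), we apply Lemma 1 with $\vartheta=0$ to $\hat y$, with $\vartheta=\frac12$ to $f$, and with $\vartheta=\frac34$ to the quadratic terms. In both settings, (21) or (22) gives
$$\sup\|x\|_*\le c\big(M+\sup\|\bar x\|_*^2\big).$$
For small $M$, the ball of radius $2cM$ is thus invariant. It is complete for the metric $\sup\|\cdot\|_\circ$.

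The difference of two images solves (19)–(20) with $g=h=0$. Its forcing is a sum of bilinear terms, each with one factor in the ball and the other a difference of the arguments. By Lemma 1 and the second line of (21), or by (22), the map has Lipschitz constant $cM$ in this metric. The fixed point is regular, because the equations bound its time derivative in $V'$. □

*Proof of Theorem 3.* Lemma 2, with $I=[0,T]$, $p'=q'=0$, $g=y_0$ and $h=0$, gives a regular solution $x^*$ with $\sup\|x^*\|_*\le c\eta$.

Take $\beta=0$ in (P) and $\beta=\nu$ in (W). In both cases,

$$|(S(e)z,e)|\le c\|z\|_*\|e\|_\beta^2 .$$

In (P), this follows from $H^3\subset W^{1,\infty}$. In (W), it follows from $\|e\|_{L^4}^2\le c\|e\|^{1/2}\|\nabla e\|^{3/2}$. We choose $\eta_0$ so small that the right-hand side is at most $\frac1{30}\|e\|_\beta^2$ for $z=y^*$ and $z=\lambda^*$.

With $r=s=2$, the left-hand sides of (12a) and (12b) are at least $(\frac32-\frac1{15})\|e\|_\beta^2$. Hence (12) holds with $\omega=0.7$ and $\delta=0.1$. As $h_T\ge1$, Theorem 2 allows us to take

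$$\mu=\tfrac12,\qquad\sigma=\tfrac16,\qquad L=2,\qquad\gamma=\tfrac12 .$$

The parameters (18) satisfy (iii), with $\tau=\frac16$. This gives $\kappa=\frac1{56}$ and $\rho^2=1-\frac1{224}$. □

## 4 More Convergence Results

*Smooth Initial Guesses.* If the initial traces are smooth, for instance zero, then global minimization of the subproblems reduces to the iteration of Lemma 2. We can then also return to the parameters of [12]. Keeping the setting of Section 3 and the units in which $\alpha=1$, we consider two choices:

(a) the parameters (18), with $\rho_0^2=223/224$;

(b) $B=C=I$ and $p=q=d:=\sqrt2-1$, with $\rho_0^2=\dfrac{d(d+e^{-h_T})}{1-de^{-h_T}}$.

**Theorem 4.** *Let $h_T\ge1$, and suppose that*
$$\eta'=\eta+\max_j\big(\|g_j^0\|_*+\|h_j^0\|_*\big)$$
*is below an absolute constant. For either choice of parameters, run (4)–(6) with $\varepsilon_k=0$. Then every subproblem has a unique minimizer, namely the regular solution $x_j^k$ that Lemma 2 provides for the Robin conditions (5). For all $N$, $j$ and $k\ge1$,*

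$$\sup_{I_j}\|x_j^k-x^*\|_\circ^2\le c\,k\,(\rho_0+c\eta')^{2k}\max_i\big(\|g_i^0-g_i^*\|_\circ^2+\|h_i^0-h_i^*\|_\circ^2\big),$$

*where $\rho_0+c\eta'<1$.*

In case (b), the two-step factor $\rho_0^2$ is less than $0.39$, and it tends to $d^2=3-2\sqrt2$ as $h_T\to\infty$.

*Proof.* On $I_1$ we use (19) with $q'=0$ and $g=y_0$, and on $I_N$ with $p'=0$ and $h=0$. The word "traces" will refer only to data at the interfaces.

*Step 1: small regular solutions are minimizers.* Let $x$ be a regular solution on $I_j$ that satisfies (5) and has $\sup\|x\|_*$ sufficiently small. Then (12) holds around $x$ with the constants used for Theorem 3. Averaging (i) and (17) gives

$$2R\ge\tfrac14\|b\|^2-\tfrac16\|a\|^2+\tfrac9{20}\int_{I_j}Q .$$

With $x$ as the reference, (7) holds with $\xi=\zeta=0$. Since $p\ge-\frac16$ and $1/q\ge\frac13$, it is positive unless $a=0$ and $Q=0$. By (17), $x$ gives the unique minimizer.

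*Step 2: the linear problem contracts.* Consider (20) with $f_1=f_2=0$ and $y_0=0$, and with $w=0$ in (W). We claim that

$$Z_{\rm out}\le\rho_0Z_{\rm in}, \tag{24}$$

where $Z_{\rm in}$ and $Z_{\rm out}$ are the norms of the incoming and outgoing traces on $I_j$. The squared norm of a pair $(g,h)$ is $(1-\kappa)\|g\|^2+q^2\|h\|^2$ in case (a), and $\|g\|^2+\|h\|^2$ in case (b).

In case (a), the proof of Theorem 2 applies to the linear state equation, with $D(e)=\nu\|\nabla e\|^2$ and without the last term in (14). As in Step 1, the solution of (19)–(20) minimizes the linear subproblem. Thus, (24) is (10) with zero as the reference.

In case (b), we let the weights in the energy estimate of [12] depend on time. For a function $\chi$ with values in $[0,1]$, set
$$\Phi=(y,\lambda)+\chi\|\lambda\|^2-(1-\chi)\|y\|^2 .$$
Then

$$\Phi'\ge(1+\chi')\|x\|^2+2(2\chi-1)(y,\lambda)\ge\big(\chi'+2\min\{\chi,1-\chi\}\big)\|x\|^2.$$

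Let $\chi'=-2\min\{\chi,1-\chi\}$, with $\chi=\frac12$ at the midpoint of $I_j$. Then $\Phi(t_{j-1})\le\Phi(t_j)$, and $\chi(t_j)=1-\chi(t_{j-1})=\frac12e^{-|I_j|}$. Because $1-d^2=2d$, we have

$$2d(1+d^2)\Phi=\big(d^2+2d\chi\big)\|\lambda+dy\|^2-\big(1-2d\chi\big)\|y-d\lambda\|^2 .$$

Evaluating at the two endpoints gives
$$(1-de^{-|I_j|})Z_{\rm out}^2\le d(d+e^{-|I_j|})Z_{\rm in}^2,$$
which implies (24). On $I_1$ and $I_N$, we use instead that $\Phi(0)\ge0$ and $\Phi(T)\le0$.

*Step 3: the iterates remain smooth.* Measure the traces in $\|\cdot\|_*$, with the weights of Step 2. If $Z_{\rm in}+\eta$ is small, Lemma 2 gives a solution with $\sup\|x\|_*\le c(Z_{\rm in}+\eta)$, and Step 1 identifies it as the minimizer.

In (P), each $\partial^mx$ with $|m|\le3$ solves (20) with $w=y$. By (21), its forcing is at most $c(\eta+(Z_{\rm in}+\eta)^2)$. Split $\partial^mx$ into the response to the incoming traces and the response to the forcing and to $y_0$. We apply (24) to the first part and Lemma 1 to the second, and sum in squares over $m$. In (W), we split $x$ in the same way with $w=0$, apply (24) to $A^{1/2}$ times the first part, and use (22) for the second. In both settings,

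$$Z_{\rm out}\le\rho_0Z_{\rm in}+c\big(\eta+(Z_{\rm in}+\eta)^2\big).$$

Hence there are absolute constants $\bar Z>0$ and $\bar\rho<1$ such that
$$Z_{\rm out}^2\le\bar\rho^2Z_{\rm in}^2+c\eta^2\qquad\text{whenever }Z_{\rm in}+\eta\le\bar Z .$$
As long as this condition has held in all previous iterations, the summation argument (11) bounds every incoming trace by $c\eta'$. For small $\eta'$, the condition therefore persists by induction, and $\sup\|x_j^k\|_*\le c\eta'$ for all $j$ and $k$.

*Step 4: the errors contract.* The difference $x_j^k-x^*$ solves (20), with $w=y_j^k$ in (P) and $w=0$ in (W). Its forcing consists of bilinear terms in which one factor is an error and the other is at most $c\eta'$ in $\|\cdot\|_*$. By Lemma 1 and (21) or (22), the response to this forcing is at most $c\eta'\sup\|x_j^k-x^*\|_\circ$.

Now let $Z_{\rm in}$ and $Z_{\rm out}$ measure the trace errors in $\|\cdot\|_\circ$. Absorbing the response to the forcing gives $\sup\|x_j^k-x^*\|_\circ\le cZ_{\rm in}$. The splitting of Step 3 then gives $Z_{\rm out}\le(\rho_0+c\eta')Z_{\rm in}$, and (11) with $d_k=0$ completes the proof. □

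*Limitations.* Our estimates concern the time-continuous method and sub-intervals whose length is bounded below, so they establish weak rather than strong scalability. We make no claim for problems that violate (12), and we have not computed the threshold $\eta_0$. It remains open whether the threshold for $\alpha$ can be made independent of the viscosity in the presence of walls.

## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, 65:261–288, 2016.

[2] A. Azouani, E. Olson, and E. S. Titi. Continuous data assimilation using general interpolant observables. *J. Nonlinear Sci.*, 24:277–304, 2014.

[3] L. Bhan, M. W. Mahoney, and S. Na. An adaptive, parallel, and inexact Newton method for large-scale nonlinear optimal control. `arXiv:2609.33206`, 2026.

[4] Y. Brenier. The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem. *Comm. Math. Phys.*, 364:579–605, 2018.

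[5] M. Diehl, R. Amrit, and J. B. Rawlings. A Lyapunov function for economic optimizing model predictive control. *IEEE Trans. Automat. Control*, 56:703–707, 2011.

[6] H. Fujita and T. Kato. On the Navier–Stokes initial value problem I. *Arch. Rational Mech. Anal.*, 16:269–315, 1964.

[7] M. J. Gander and F. Kwok. Schwarz methods for the time-parallel solution of parabolic control problems. In *Domain Decomposition Methods in Science and Engineering XXII*. Springer, 2016.

[8] M. J. Gander, F. Kwok, and J. Salomon. ParaOpt: a parareal algorithm for optimality systems. *SIAM J. Sci. Comput.*, 42:A2773–A2802, 2020.

[9] M. J. Gander and L.-D. Lu. Non-overlapping Schwarz methods in time for parabolic optimal control problems. `arXiv:2408.12512`, 2024.

[10] T. Kato. Nonstationary flows of viscous and ideal fluids in $\mathbb R^3$. *J. Funct. Anal.*, 9:296–305, 1972.

[11] R. Krug, G. Leugering, A. Martin, M. Schmidt, and D. Weninger. Time-domain decomposition for optimal control problems governed by semilinear hyperbolic systems. *SIAM J. Control Optim.*, 59:4339–4372, 2021.

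[12] F. Kwok. On the time-domain decomposition of parabolic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XXIII*. Springer, 2017.

[13] J. E. Lagnese and G. Leugering. Time-domain decomposition of optimal control problems for the wave equation. *Systems Control Lett.*, 48:229–242, 2003.

[14] B. Li and Y.-X. Yuan. Convergent proximal multiblock ADMM for nonconvex dynamics-constrained optimization. `arXiv:2506.17405`, 2025.

[15] P.-L. Lions. On the Schwarz alternating method III: a variant for nonoverlapping subdomains. In *Third International Symposium on Domain Decomposition Methods for Partial Differential Equations*. SIAM, 1990.

[16] L.-D. Lu and T. Vanzan. Weak scalability of time parallel Schwarz methods for parabolic optimal control problems. `arXiv:2603.07768`, 2026.

[17] S. Na, M. Anitescu, and M. Kolar. A fast temporal decomposition procedure for long-horizon nonlinear dynamic programming. *Math. Oper. Res.*, 49, 2024.

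[18] S. Na, S. Shin, M. Anitescu, and V. M. Zavala. On the convergence of overlapping Schwarz decomposition for nonlinear optimal control. *IEEE Trans. Automat. Control*, 67:5996–6011, 2022.

[19] V. Roulet, S. Srinivasa, M. Fazel, and Z. Harchaoui. On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control. *J. Mach. Learn. Res.*, 26(107):1–85, 2025.

[20] J. Serrin. The initial value problem for the Navier–Stokes equations. In *Nonlinear Problems*, pages 69–98. University of Wisconsin Press, 1963.

[21] R. Temam. *Navier–Stokes Equations: Theory and Numerical Analysis*. North-Holland, 1977.

[22] P. Tseng. Applications of a splitting algorithm to decomposition in convex programming and variational inequalities. *SIAM J. Control Optim.*, 29:119–138, 1991.

[23] J. C. Willems. Dissipative dynamical systems, part I: general theory. *Arch. Rational Mech. Anal.*, 45:321–351, 1972.
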